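# Wiretap Channels at the Edge of the Strong Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a discrete memoryless wiretap channel with error probability $\epsilon$ and total variation leakage $\delta$, the maximal rate tends to the secrecy capacity if $\epsilon+\delta<1$, and to the capacity of the legitimate channel if $\epsilon+\delta>1$. This paper studies the remaining case $\epsilon+\delta=1$, with $0<\epsilon<1$ and a uniform message. Suppose that the two capacities differ and that the sphere-packing exponent of the legitimate channel is finite at some rate below its capacity. Then, under average constraints, the maximal rate stays bounded away from both capacities. For binary-input symmetric channels that meet three explicit conditions, its limit is determined, together with the whole transition $\epsilon+\delta=1\pm e^{-n\tau}$. The conditions hold for two binary symmetric channels when the eavesdropper is weak enough. For degraded channels under regularity conditions, the same bounds give a single-letter formula for the exact exponent of $1-\epsilon-\delta$ on an interval of rates above the secrecy capacity.

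## I. Introduction

Wyner [1] and Csiszár and Körner [2] determined the secrecy capacity $C_{\rm S}$ of a discrete memoryless wiretap channel (DM-WTC). Yang, Schaefer, and Poor [3] studied the largest rate $R^*(n,\epsilon,\delta)$ available at blocklength $n$, error probability $\epsilon$, and total variation leakage $\delta$. Their theorem for general DM-WTCs [3, Th. 13] has two cases. When $\epsilon+\delta<1$, secrecy limits the rate. When $\epsilon+\delta>1$, the capacity $C_1$ of the legitimate channel is achievable. The line $\epsilon+\delta=1$ is settled only for semi-deterministic channels [3, Th. 17], where it belongs to the second case.

We ask what happens on this line when the legitimate channel is noisy. A transmitter that sends the message unprotected with probability $1-\epsilon$, and sends a fixed word otherwise, almost meets both constraints. It misses them by the exponentially small error probability of its channel code. The question is whether an exponentially small amount of secrecy can make up the difference.

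*Prior work:* The strong converse for $\epsilon+\delta<1$ was proved for degraded channels by Hayashi, Tyagi, and Watanabe [4]. For general channels, see Graves and Wong [5] and Tyagi and Watanabe [6]. Graves and Wong describe the jump from $C_{\rm S}$ to $C_1$ as a phase change. They assign the value $C_1$ to the line itself, because they impose the constraints only in the limit $n\to\infty$. Here, as in [3], the constraints hold at each blocklength.

The closest recent work is that of Cheng, Hirche, and Tomamichel [7]. They find the exact strong converse exponent under a joint fidelity criterion, and show that $1-\epsilon-\delta$ is at most exponentially small above the secrecy capacity. They also show that the two criteria can have different exponents, and leave the exact exponent of $1-\epsilon-\delta$ open.

*Contributions:* All three results concern uniform messages and $0<\epsilon<1$.

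1. Suppose that $C_{\rm S}<C_1$ and that the sphere-packing exponent of the legitimate channel is finite somewhere below $C_1$. Under average constraints, $R^*(n,\epsilon,1-\epsilon)$ eventually lies in a closed subinterval of $(C_{\rm S},C_1)$ (Theorem 4).

2. For regular degraded channels and all sufficiently small $\tau>0$, the exact exponent of $1-\epsilon-\delta$ equals $\tau$ at the rate $\tau+G(\tau)$, where $G$ is a single-letter function (Theorem 7). A variant answers the question of [7] for these classical channels and rates (Corollary 8).

3. For binary-input symmetric channels satisfying conditions (S1)–(S3) of Section V,
$$\lim_{n\to\infty}R^*(n,\epsilon,1-\epsilon)=t^*+G(t^*)=R_{\rm sp}(t^*)$$
under both average and maximum constraints (Theorem 9). Here $R_{\rm sp}$ is the inverse sphere-packing function, and the second equality defines $t^*$. For two binary symmetric channels, the limit is $C_1-C_2/2+o(C_2)$ as the eavesdropper's capacity $C_2$ tends to zero, whereas $C_{\rm S}=C_1-C_2$ (Corollary 10).

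The achievability bound extends the mixing argument of [3, Th. 10] and [5, Lem. 6]. The new observation is that unprotected transmissions provide cover for a rarely used concealing encoder. The output of that encoder need not be close to a target distribution. It only has to stay below a large multiple of one, so the relevant tool is $E_\gamma$-resolvability [8].

The converse builds on the conditional independence test of [4] and [3, Th. 12]. The idea of choosing the joint law of the two outputs goes back to Sato [9]. We choose a joint law with memory, which matches the quantiles of the two empirical informations. Enlarging the decoding sets, as in [10] but by a single letter, then keeps the bound informative when $1-\epsilon-\delta\le0$.

*Notation:* Logarithms are natural, boldface letters are sequences of length $n$, $h$ is the binary entropy function, and $d(\cdot,\cdot)$ is the total variation distance. For a distribution $P$ and a nonnegative measure $Q$,
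$$E_\gamma(P,Q)=\sum_z[P(z)-\gamma Q(z)]^+=1-\sum_z\min\{P(z),\gamma Q(z)\}.$$
For an input law $P$ and a channel $U$, the joint law is $P\times U$, the output law is $PU$, and the mutual information is $I(P,U)$. We write $\doteq$ for equality up to factors polynomial in $n$, and $\operatorname{poly}$ for such a factor.

## II. Definitions and Preliminaries

### A. Secrecy Codes

The alphabets $\mathcal X,\mathcal Y,\mathcal Z$ are finite, and every output letter is reachable. The legitimate channel is $T_1=P_{Y|X}$ and the eavesdropper's channel is $T_2=P_{Z|X}$. Their capacities are $C_1$ and $C_2$.

A code consists of a uniform message $W\in\{1,\dots,M\}$, a randomized encoder, and disjoint decoding sets $\mathcal D_w\subset\mathcal Y^n$. It is an $(n,M,\epsilon,\delta)_{\rm avg}$ code if
$$\mathbb P[\mathbf Y\notin\mathcal D_W]\le\epsilon,\qquad d(P_{W\mathbf Z},P_WP_{\mathbf Z})\le\delta .$$
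It is an $(n,M,\epsilon,\delta)_{\max}$ code if, for every $w$, the error probability given $W=w$ is at most $\epsilon$ and $d(P_{\mathbf Z|W=w},P_{\mathbf Z})\le\delta$. The largest values of $\frac1n\log M$ are denoted by $R^*_{\max}(n,\epsilon,\delta)\le R^*_{\rm avg}(n,\epsilon,\delta)$. Throughout, $0<\epsilon<1$.

*Remark 1:* The average criterion of [3] also allows nonuniform messages. On the line $\epsilon+\delta=1$ this would make the rate infinite: let $W=1$ with probability $\delta$, let $W$ be uniform otherwise, and always decode to $1$.

The *advantage* of a code is
$$\Delta=\mathbb P[\mathbf Y\in\mathcal D_W]-d(P_{W\mathbf Z},P_WP_{\mathbf Z}).$$
Thus $\Delta\ge1-\epsilon-\delta$ for every $(n,M,\epsilon,\delta)_{\rm avg}$ code. Let $\Delta^*(n,R)$ be the supremum of $\Delta$ over codes with $M\ge e^{nR}$.

### B. Types

We treat two settings together.

- In the *general setting*, all input laws and channels are admissible, and types have their usual meaning.
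- In the *symmetric setting*, $\mathcal X=\{\pm1\}$, the output alphabets are sets of real numbers closed under negation, and $T_i(-y|-x)=T_i(y|x)$. Only the uniform input law, and channels and joint laws with this symmetry, are admissible. The type of a tuple of sequences is its empirical law averaged with its image under a simultaneous change of all signs. In particular, every input word has the uniform type.

The following standard facts [11, Ch. 2] hold in both settings. Write $D_i(P,U)=D(U\|T_i|P)$.

**(T1)** There are polynomially many types. If $(\mathbf x,\mathbf y)$ has type $P\times U$, then $T_i^n(\mathbf y|\mathbf x)=e^{-n[H(U|P)+D_i(P,U)]}$. Given $\mathbf x$, the conditional type $U$ has probability $\doteq e^{-nD_i(P,U)}$.

**(T2)** Given a sequence or pair of sequences $\mathbf a$, the number of $\mathbf b$ with a feasible joint type $\rho$ is $\doteq e^{nH_\rho(B|A)}$. Each such $\mathbf b$ satisfies $\rho^n_{B|A}(\mathbf b|\mathbf a)=e^{-nH_\rho(B|A)}$.

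**(T3)** An admissible joint law with one marginal that is a type can be rounded, within $O(1/n)$, to a joint type with the same marginal and no larger support. The same holds for a law of $(X,Y,Z)$ whose $XY$ and $XZ$ marginals are both types, keeping both marginals.

The last statement holds because a real matrix with integer row and column sums can be rounded entrywise without changing those sums. In the symmetric setting, one obtains these facts by changing signs coordinatewise until each conditioning letter is a fixed representative of its orbit, and then counting as usual. Where the conditioning letter is $0$, the sign of the other letter is free.

### C. Rate Functions

All optimizations are over admissible laws. For a law $Q$ on $\mathcal Z$, let
$$\kappa(Q)=\min_{P'}D(Q\|P'T_2),$$
and put
$$I_1(P,U)=I(P,U),\qquad I_2(P,U)=I(P,U)+\kappa(PU).$$
Data processing gives
$$0\le\kappa(PU)\le D_2(P,U).\tag{1}$$
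Let $I_i^+(P,s)$ and $I_i^-(P,s)$ be the maximum and the minimum of $I_i(P,U)$ subject to $D_i(P,U)\le s$. Define
$$G(t)=\max_{P}\ \max_{0\le s\le t}\ \max_{\sigma\in\{+,-\}}\big[I_1^\sigma(P,s)-I_2^\sigma(P,s)\big].\tag{2}$$
Thus $G$ compares the two receivers when they are equally lucky or equally unlucky. For degraded channels, $G(0)=C_{\rm S}$.

The functions $I_i$ and $D_i$ are continuous on the compact set of joint laws whose support lies in that of $T_i$. The functions $I_i^\pm$ are jointly continuous in $(P,s)$. Indeed, compactness gives one semicontinuity, and mixing an optimizer with $T_i$ gives the other. Hence $G$ is continuous and nondecreasing.

The random-coding exponent of $T_1$ is
$$E_{\rm r}(R,P)=\min_U\big\{D_1(P,U)+[I(P,U)-R]^+\big\}.$$
It is continuous, and it is positive for $R<I(P,T_1)$. The sphere-packing exponent of $T_1$ is denoted by $E_{\rm sp}(R)$. It is convex and vanishes at $C_1$.

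## III. Nonasymptotic Bounds

### A. Soft Covering in the $E_\gamma$ Metric

The first lemma is a form of $E_\gamma$-resolvability [8]. Its proof uses truncation and a Chernoff bound, as in [12].

**Lemma 1.** *Let $\mathbf X_1,\dots,\mathbf X_L$ be i.i.d., each inducing the output law $P_{\mathbf Z}$ through $T_2^n$. Let $m,k>0$, and let $\mathsf Q$ be a nonnegative measure with $6mP_{\mathbf Z}(\mathbf z)\le\mathsf Q(\mathbf z)$ whenever $\mathsf Q(\mathbf z)>0$. With $\gamma=L/(mk)$,*
$$\mathbb E\Big[E_{1/m}\Big(\frac1L\sum_{\ell}T_2^n(\cdot|\mathbf X_\ell),\mathsf Q\Big)\Big]\le\mathbb E\big[E_\gamma(T_2^n(\cdot|\mathbf X_1),\mathsf Q)\big]+|\mathcal Z|^n2^{-k}.$$

*Proof:* Put $f_\ell(\mathbf z)=\min\{T_2^n(\mathbf z|\mathbf X_\ell),\gamma\mathsf Q(\mathbf z)\}$. If $\mathsf Q(\mathbf z)>0$, then $S=\sum_\ell f_\ell(\mathbf z)/(\gamma\mathsf Q(\mathbf z))$ is a sum of independent variables in $[0,1]$, and $\mathbb E[S]\le k/6$. Hence
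$$\mathbb P[S\ge k]\le6^{-k}\,\mathbb E[6^S]\le6^{-k}e^{5k/6}\le2^{-k}.$$
So, outside an event of probability at most $|\mathcal Z|^n2^{-k}$, we have $\frac1L\sum_\ell f_\ell\le\mathsf Q/m$ everywhere. In that case the $E_{1/m}$ term is at most $1-\frac1L\sum_{\ell,\mathbf z}f_\ell(\mathbf z)$. This is the average of the numbers $E_\gamma(T_2^n(\cdot|\mathbf X_\ell),\mathsf Q)$. ∎

### B. Achievability Bound

**Theorem 2.** *Let a "plain" encoder and a "concealing" encoder share a message set and a decoder. Let $P^0_w$ and $P^1_w$ be the laws of $\mathbf Z$ that they induce given $W=w$, and put $\mathsf Q_0=\frac1M\sum_wP^0_w$. Fix $m>0$. Suppose that, on average over $w$ (resp. for every $w$):*

- *the plain encoder has error probability at most $e_0$;*
- *the concealing encoder has success probability at least $c_1$;*
- *$E_{1/m}(P^1_w,\mathsf Q_0)\le d_1$.*

*Let $\lambda=(1-\epsilon)/(1-e_0+mc_1)$, and assume $\lambda(1+m)\le1$. Then there is an $(n,M,\epsilon,\delta)_{\rm avg}$ code (resp. an $(n,M,\epsilon,\delta)_{\max}$ code) with*
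$$\delta=1-\epsilon-\lambda\,[\,m(c_1-d_1)-e_0\,].\tag{3}$$

*Proof:* Use the plain encoder with probability $\lambda$ and the concealing encoder with probability $\lambda m$. Otherwise send a fixed word. The success probability is at least $\lambda(1-e_0+mc_1)=1-\epsilon$.

The contribution of the fixed word cancels in $P_{\mathbf Z|W=w}-P_{\mathbf Z}$, so
$$P_{\mathbf Z|W=w}-P_{\mathbf Z}\le\lambda P_w^0+\lambda(mP_w^1-\mathsf Q_0).$$
Summing positive parts bounds the leakage by $\lambda(1+md_1)$, which equals (3). ∎

### C. Converse Bound

For a given code, put $c(w,\mathbf x)=T_1^n(\mathcal D_w|\mathbf x)$ and
$$v=\mathbb E\big[c(W,\mathbf X)\,(1-c(W,\mathbf X))\big].$$

**Theorem 3.** *Let $P_{\mathbf{YZ}|\mathbf X}$ be any channel with marginals $T_1^n$ and $T_2^n$, and let $K(\mathbf y|\mathbf z)\ge0$ be arbitrary. Every code satisfies*
$$\Delta+\frac vn\le\mathbb P\big[P_{\mathbf Y|\mathbf{XZ}}(\mathbf Y|\mathbf X,\mathbf Z)>K(\mathbf Y|\mathbf Z)\big]+\frac{n|\mathcal Y|}{M}\,\mathbb E\Big[\sum_{\mathbf y}K(\mathbf y|\mathbf Z)\Big].\tag{4}$$

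*Proof:* Let $\mathcal D_w^+$ be the set of words within Hamming distance $1$ of $\mathcal D_w$. Each word lies in at most $n|\mathcal Y|$ of these sets.

Fix $(w,\mathbf x)$, and let $\mathbf Y^{(j)}$ be $\mathbf Y$ with its $j$th letter resampled independently. The Efron–Stein inequality [13, Th. 3.1] states that $\operatorname{Var}f(\mathbf Y)\le\frac12\sum_j\mathbb E[(f(\mathbf Y)-f(\mathbf Y^{(j)}))^2]$. For the indicator of $\mathcal D_w$, it gives
$$c(1-c)\le\sum_j\mathbb P[\mathbf Y\notin\mathcal D_w,\ \mathbf Y^{(j)}\in\mathcal D_w]\le n\,T_1^n(\mathcal D_w^+\setminus\mathcal D_w|\mathbf x).$$

Next we turn the leakage into an event, as in the maximal coupling argument of [14]. Let $\mathcal H$ be an event whose conditional probability given $(W,\mathbf X,\mathbf Y,\mathbf Z)$ is $\min\{1,P_{\mathbf Z}(\mathbf Z)/P_{\mathbf Z|W}(\mathbf Z|W)\}$. Then $1-\mathbb P[\mathcal H]$ is the leakage. With $\mathcal E=\{\mathbf Y\in\mathcal D_W^+\}\cap\mathcal H$, we obtain
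$$\mathbb P[\mathcal E]\ge\Delta+\frac vn,\qquad\mathbb P[W=w,\mathbf Z=\mathbf z,\mathcal H]\le\frac{P_{\mathbf Z}(\mathbf z)}M.\tag{5}$$
The part of $\mathcal E$ on which $P_{\mathbf Y|\mathbf{XZ}}\le K$ has probability at most
$$\sum_{w,\mathbf z}\frac{P_{\mathbf Z}(\mathbf z)}M\sum_{\mathbf y\in\mathcal D_w^+}K(\mathbf y|\mathbf z).$$
This is bounded by the last term of (4). ∎

## IV. The Boundary $\epsilon+\delta=1$ and the Strong Converse Exponent

### A. General DM-WTCs

**Theorem 4.** *Suppose that $C_{\rm S}<C_1$ and that $E_{\rm sp}(R)<\infty$ for some $R<C_1$. There are constants $R_-$ and $R_+$, independent of $\epsilon\in(0,1)$, such that*
$$C_{\rm S}<R_-\le\liminf_{n\to\infty}R^*_{\rm avg}(n,\epsilon,1-\epsilon)\le\limsup_{n\to\infty}R^*_{\rm avg}(n,\epsilon,1-\epsilon)\le R_+<C_1 .$$
*One may take $R_-$ to be the root of $\max_PE_{\rm r}(R,P)=R-C_{\rm S}$.*

*Proof:* See Appendix A. ∎

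The condition on $E_{\rm sp}$ holds, for example, if some output of $T_1$ is possible under every input. It fails for semi-deterministic channels, in agreement with [3, Th. 17].

### B. Single-Letter Bounds

The next two lemmas evaluate Theorems 2 and 3. They hold in both settings of Section II-B.

**Lemma 5.** *Let $0<t<t_1$, suppose that $G(t)>0$, and let $(P,s,\sigma)$ attain $G(t)$. Assume the following.*

**(A1)** *$I_2^\sigma(P,s)>t$.*

**(A2)** *For all $s'>s$ close enough to $s$:*
- *if $\sigma=-$, then $I(P,U)+D_1(P,U)\ge I_1^-(P,s')+s'$ whenever $D_1(P,U)\le s'$;*
- *if $\sigma=+$, then $I_2(P,U)-D_2(P,U)\le I_2^+(P,s')-s'$ whenever $D_2(P,U)\le s'$.*

**(A3)** *There is $R_0>t+G(t)$ with the following property. Whenever $Q=\tilde PU$ for an admissible pair with $\tilde P$ close enough to $P$ and $D_2(\tilde P,U)\le t_1$, some admissible pair $(P',U')$ satisfies*
$$P'U'=Q,\quad D_2(P',U')\le\kappa(Q),\quad I(P',U')\le R_0-t_1,\quad E_{\rm r}(R_0,P')\ge t_1 .$$

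*Then, for every $\tau>t$,*
$$\liminf_{n\to\infty}R^*_{\rm avg}(n,\epsilon,1-\epsilon-e^{-n\tau})\ge t+G(t).$$
*In the symmetric setting, the same holds for $R^*_{\max}$.*

*Proof:* See Appendix B. ∎

Condition (A3) says that a reliable plain code can cover all relevant observations of the eavesdropper.

**Lemma 6.** *Let $t>0$, and assume the following.*

**(D)** *For all admissible $P,U_1,U_2$ with $D_i(P,U_i)\le t$, some admissible joint law $\rho$ with marginals $P\times U_1$ and $P\times U_2$ satisfies*
$$I_\rho(X;Y|Z)\le\max\{I(P,U_1)-I(P,U_2),\,G(0)\}.$$

*Then, uniformly over all codes,*
$$\Delta+\frac vn\le e^{o(n)}\Big(e^{-nt}+\frac{e^{nG(t)}}M\Big).\tag{6}$$

*Proof:* See Appendix C. ∎

### C. Degraded Wiretap Channels

Consider the general setting. We call the channel *regular degraded* if:

- the rows of $T_1$ are linearly independent, and $T_2=T_1T$ for a stochastic matrix $T$ with positive entries;
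- $I(P,T_1)-I(P,T_2)$ has a unique maximizer $P^*$, and $P^*$ has full support;
- the conditional information variances $V_1,V_2$ are positive, where
$$V_i=\sum_xP^*(x)\operatorname{Var}_{T_i(\cdot|x)}\Big[\log\frac{T_i(\cdot|x)}{P^*T_i(\cdot)}\Big].$$

**Theorem 7.** *For a regular degraded DM-WTC, there is $\tau_0>0$ such that, for all $\tau\in(0,\tau_0)$ and $\epsilon\in(0,1)$,*
$$\lim_{n\to\infty}R^*_{\rm avg}(n,\epsilon,1-\epsilon-e^{-n\tau})=\tau+G(\tau),\tag{7}$$
$$\lim_{n\to\infty}-\frac1n\log\Delta^*\big(n,\tau+G(\tau)\big)=\tau.\tag{8}$$
*Moreover, as $\tau\to0$,*
$$G(\tau)=C_{\rm S}+\big|\sqrt{V_1}-\sqrt{V_2}\big|\sqrt{2\tau}+o(\sqrt\tau).\tag{9}$$

**Corollary 8.** *If the leakage is defined as $\min_{\mathsf Q}d(P_{W\mathbf Z},P_W\mathsf Q)$, as in [7], then Theorem 7 holds with $\kappa$ replaced by $0$ in the definition of $G$.*

*Proofs:* See Appendix D. ∎

Since $\tau+G(\tau)$ is continuous and strictly increasing, (8) gives the exponent at every rate in an open interval with left endpoint $C_{\rm S}$. If $V_1\ne V_2$, the exponent at rate $C_{\rm S}+r$ is asymptotic to
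$$\frac{r^2}{2(\sqrt{V_1}-\sqrt{V_2})^2}\qquad(r\to0).$$
For comparison, the variance $V_c$ in the converse of [3, Th. 13] comes from a memoryless coupling of the two channels. For the degraded coupling it is the conditional variance of the difference of the two information densities, which is at least $(\sqrt{V_1}-\sqrt{V_2})^2$.

## V. Symmetric Wiretap Channels

### A. The Boundary Capacity

Consider the symmetric setting with $C_1>C_2>0$, and omit the uniform input law from the notation. Put $R_{\rm sp}(t)=I_1^-(t)$.

The function $t+G(t)$ starts at $C_1-C_2$ and increases strictly and without bound. The function $R_{\rm sp}(t)$ starts at $C_1$ and does not increase. Hence there is a unique $t^*>0$ at which they meet, and we define
$$C_{\rm B}=t^*+G(t^*)=R_{\rm sp}(t^*).\tag{10}$$

Let $\chi(z)=\log2-H(X|Z=z)$, computed for $T_2$ with uniform input. We use three conditions.

**(S1)** Of any two admissible channels with $D_1(U_1)\le t^*$ and $D_2(U_2)\le t^*$, one is a degraded version of the other.

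**(S2)** $s+R_{\rm sp}(s)$ is nonincreasing on $[0,t^*]$.

**(S3)** $\sum_zU(z|1)\chi(z)\le G(t^*)$ for every admissible $U$ with $D_2(U)\le t^*$.

Condition (S2) is the usual high-rate condition under which the random-coding and sphere-packing exponents agree.

**Theorem 9.** *Consider the symmetric setting with $C_1>C_2>0$, and assume (S1)–(S3). For every $\epsilon\in(0,1)$ and $i\in\{{\rm avg},\max\}$,*
$$\lim_{n\to\infty}R_i^*(n,\epsilon,1-\epsilon)=C_{\rm B}.\tag{11}$$
*More generally, for $\tau>0$ and $\bar\tau=\min\{\tau,t^*\}$,*
$$\lim_{n\to\infty}R_i^*(n,\epsilon,1-\epsilon-e^{-n\tau})=\bar\tau+G(\bar\tau),\tag{12}$$
$$\lim_{n\to\infty}R_i^*(n,\epsilon,1-\epsilon+e^{-n\tau})=R_{\rm sp}(\bar\tau).\tag{13}$$

*Proof:* See Appendix E. ∎

On the exponential scale, the jump from $C_{\rm S}$ to $C_1$ is therefore a continuous transition. The rate rises from $C_{\rm S}$ to $C_{\rm B}$, stays there throughout the window $|\epsilon+\delta-1|\le e^{-nt^*}$, and then rises to $C_1$.

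Since $t^*<C_{\rm B}$, this window is exponentially wider than $1/M$. The value $C_{\rm B}$ is thus not a consequence of the trivial bound $1-1/M$ on the leakage.

### B. Two Binary Symmetric Channels

Let $T_1$ and $T_2$ have crossover probabilities $0<p<q<1/2$. Let $[p_s^-,p_s^+]$ be the set of $p'\in[0,1/2]$ with $D({\rm Bern}(p')\|{\rm Bern}(p))\le s$, and define $[q_s^-,q_s^+]$ in the same way. Here $\kappa=0$, so
$$G(t)=\max_{0\le s\le t,\ \sigma=\pm}\big[h(q_s^\sigma)-h(p_s^\sigma)\big],\qquad R_{\rm sp}(t)=\log2-h(p_t^+).$$
Put $p_{\rm cr}=\sqrt p/(\sqrt p+\sqrt{1-p})$.

**Corollary 10.** *If $C_{\rm S}\ge\max\{C_2,\ \log2-h(p_{\rm cr})\}$, then (11)–(13) hold. For fixed $p$, this is the case for all $q$ close enough to $1/2$, and*
$$C_{\rm B}=C_1-\tfrac12C_2+o(C_2)\qquad(q\to1/2).$$

*Proof:* Any two binary symmetric channels are ordered by degradation, which gives (S1). The function $D({\rm Bern}(p')\|{\rm Bern}(p))-h(p')$ decreases on $[p,p_{\rm cr}]$, and $C_{\rm B}>C_{\rm S}$ implies $p^+_{t^*}<p_{\rm cr}$. This gives (S2). Finally, $\chi\equiv C_2\le C_{\rm S}\le G(t^*)$, which gives (S3).

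Taylor expansion yields $h(p_s^\pm)=h(p)\pm\sqrt{2V_1s}+O(s)$, where $V_1=p(1-p)\log^2\frac{1-p}p$. Since $R_{\rm sp}(t^*)>C_1-C_2$, it follows that $t^*=O(C_2^2)$. By Pinsker's inequality, $q_s^\pm=q+O(C_2)$ for $s\le t^*$. As $h'(1/2)=0$, this gives $h(q_s^\pm)=h(q)+o(C_2)$. With $a=\sqrt{2V_1t^*}$, equation (10) becomes
$$C_{\rm B}=C_1-C_2+a+o(C_2)=C_1-a+o(C_2).$$
Hence $a=C_2/2+o(C_2)$. ∎

For $p=0.11$ and $q=0.3$, the three capacities are $C_{\rm S}\approx0.381$, $C_{\rm B}\approx0.419$, and $C_1\approx0.500$ bits per channel use.

## VI. Conclusion

Under the hypotheses of Theorem 4, the line $\epsilon+\delta=1$ belongs to neither of the two known regimes. For the symmetric channels of Theorem 9, the maximal rate on the line is the rate at which the reliability function of the legitimate channel equals the strong converse exponent of the wiretap channel. That exponent was also determined near the secrecy capacity for every regular degraded channel.

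We have not shown that the limit on the line exists for every DM-WTC. Its value for channels without symmetry, or when (S1)–(S3) fail, remains open.

## Appendix A: Proof of Theorem 4

### A. Achievability

Fix $R\in(C_{\rm S},R_-)$. Choose $P$ and $\eta>0$ with $E_{\rm r}(R+\eta,P)>R-C_{\rm S}+\eta$. Put
$$M=\lceil e^{nR}\rceil,\qquad M_0=\lceil e^{n(C_{\rm S}-\eta)}\rceil,\qquad f=M_0/M.$$
For large $n$, there is an $(n,M_0,1/8,1/8)_{\rm avg}$ secrecy code [11, Ch. 17]. It has a single message if $C_{\rm S}=0$.

Draw $M$ plain codewords independently and uniformly from a type class whose type tends to $P$. If some plain codeword has empirical mutual information at least $R+\eta$ with $\mathbf y$, the decoder outputs a maximizer. Otherwise it applies the decoder of the secrecy code.

By (T2), for a fixed $\mathbf y$, a random codeword reaches empirical mutual information $a$ with probability at most $\operatorname{poly}\cdot e^{-na}$. This has two consequences. First, the error probability $e_0$ of the plain code has mean at most $e^{-nE_{\rm r}(R+\eta,P)+o(n)}$. Second, when the secrecy encoder is used, the threshold is reached with vanishing probability. By Markov's inequality, some realization has $e_0=o(f)$ and gives the secrecy encoder success probability at least $3/4$.

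With probability $\lambda$, send the plain codeword of $W$. Otherwise apply the secrecy encoder to $W$ if $W\le M_0$, and to an independent uniform dummy message if $W>M_0$. The success probability is at least $\lambda(1-e_0)+\frac34(1-\lambda)f$. By convexity, the leakage is at most $\lambda+\frac18(1-\lambda)f$.

Choose $\lambda$ so that the latter bound equals $1-\epsilon$. Then $\lambda\to1-\epsilon$. Since $e_0=o(f)$, the success probability exceeds $1-\epsilon$ for large $n$.

### B. Converse

Fix $R_1\in(C_{\rm S},C_1)$, and define $\mathcal E$ as in (5), using the memoryless channel. We claim that there is $b>0$ such that $\mathbb P[\mathcal E]\le e^{-nb}$ for all large $n$ and all codes with $M\ge e^{nR_1}$. This is a list-decoding version of the exponential strong converse [7]. We prove it by a change of measure, in the manner of [6].

Suppose that $\mathbb P[\mathcal E]>e^{-nb}$, where $b\le1/2$. Let $\tilde P$ be the law of $(W,\mathbf X,\mathbf Y,\mathbf Z)$ given $\mathcal E$. Under $\tilde P$,
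$$H(W|\mathbf Y)\le\log(n|\mathcal Y|),\qquad H(W|\mathbf Z)\ge\log M-nb .$$
The first bound is the list size. The second follows from $\tilde P(w,\mathbf z)\le e^{nb}P_{\mathbf Z}(\mathbf z)/M$. Also,
$$D(\tilde P_{\mathbf{YZ}|W\mathbf X}\,\|\,P^n_{YZ|X}\,|\,\tilde P_{W\mathbf X})\le nb.$$

Marton's inequality [15] states that any law $\nu$ on $n$-tuples can be coupled with a product law $\mu$ so that the expected fraction of differing coordinates is at most $\sqrt{D(\nu\|\mu)/(2n)}$. Apply it given $(W,\mathbf X)$, and use Jensen's inequality. We obtain true channel outputs $(\mathbf Y',\mathbf Z')$ for the input $\mathbf X$ that differ from $(\mathbf Y,\mathbf Z)$ in an expected fraction at most $\theta=\sqrt{b/2}$ of the coordinates.

By Fano's inequality in each coordinate, replacing $\mathbf Y$ by $\mathbf Y'$, or $\mathbf Z$ by $\mathbf Z'$, changes the conditional entropy of $W$ by at most $n\varphi$, where $\varphi=h(\theta)+\theta\log(|\mathcal Y||\mathcal Z|)$. The single-letterization of [2] gives $I(W;\mathbf Y')-I(W;\mathbf Z')\le nC_{\rm S}$ for every joint law of $(W,\mathbf X)$. Therefore
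$$R_1\le C_{\rm S}+b+2\varphi+o(1).$$
This is false for small $b$, which proves the claim.

Now take an $(n,M,\epsilon,1-\epsilon)_{\rm avg}$ code with $M\ge e^{nR_1}$. Since $\Delta\ge0$, (5) gives $v\le ne^{-nb}$. Since $\mathbb E[c]\ge1-\epsilon$, the event $c\ge(1-\epsilon)/2$ has probability at least $(1-\epsilon)/2$. By Markov's inequality, its intersection with the event $1-c>e^{-2nb/3}$ has vanishing probability.

Hence at least $(1-\epsilon)M/4$ messages $w$ have a word $\mathbf x$ with $1-c(w,\mathbf x)\le e^{-2nb/3}$. These words form a channel code with maximal error at most $e^{-2nb/3}$.

By convexity and the hypothesis, there is $R_+\in(R_1,C_1)$ with $E_{\rm sp}(R_+)<b/2$. The sphere-packing bound [11, Ch. 10] states that, for $\eta>0$ and large $n$, every code with at least $e^{n(R_++\eta)}$ words has maximal error at least $e^{-n(E_{\rm sp}(R_+)+\eta)}$. Thus $\frac1n\log M\le R_++o(1)$. ∎

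## Appendix B: Proof of Lemma 5

*Parameters.* Take a small $\eta>0$ with $t+\eta<\min\{\tau,t_1\}$. Put $\mu=t-s+\eta$ and
$$(R_1,r)=\begin{cases}\big(I_1^-(P,s+\eta),\ \ I_2^-(P,s)-s\big),&\sigma=-,\\[2pt]\big(I_1^+(P,s)-\eta,\ \ I_2^+(P,s+\eta)-s\big),&\sigma=+.\end{cases}$$
As $\eta\to0$, the rate $R=R_1-r+\mu$ tends to $t+G(t)$. For small $\eta$, we have $0<R<R_0$, and (A1) gives $r>\mu$. Let $m=e^{-n\mu}$ and $L=\lceil e^{n(r-\mu)}\rceil$, and let $M$ be a power of $2$ within a factor $2$ of $e^{nR}$. Choose input types $P_n\to P$.

*Codebook.* The concealing class has $L$ codewords of type $P_n$ per message, so its total rate is $R_1+o(1)$.

Call an output type *relevant* if it equals $P_nU$ for a conditional type with $D_2(P_n,U)\le t_1$. For each relevant type $Q$, take $(P',U')$ from (A3), and round it to a joint type $P'_n\times U'_n$ with output marginal $Q$. Create a plain class with $\lceil e^{nR_0}/M\rceil$ codewords of type $P_n'$ per message.

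The plain encoder picks a plain class uniformly, and then one of the message's codewords in that class uniformly. The concealing encoder picks uniformly among the message's $L$ codewords.

In the general setting, all codewords are independent and uniform on their type classes. In the symmetric setting, identify the messages with binary vectors. The $\ell$th codeword of message $w$ in class $j$ is the coordinatewise product $(-1)^{Aw}\,\mathbf u_{j\ell}$. Here the binary matrix $A$ and the words $\mathbf u_{j\ell}\in\{\pm1\}^n$ are independent and uniform.

In both settings, the codewords are pairwise independent. Moreover, the concealing codewords of a fixed message are i.i.d. and independent of all the plain classes.

*Decoding.* We use Csiszár's decoder for codes with several classes [16]. The score of a codeword is its empirical mutual information with $\mathbf y$ minus the rate of its class. The decoder outputs the message of the codeword with the highest score. In the analysis, we count a success only when the transmitted codeword is the unique maximizer.

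Suppose that the transmitted codeword has score $a$. By (T2), pairwise independence, and the union bound, some competitor has score at least $a$ with probability at most $\operatorname{poly}\cdot e^{-na}$. Averaging with (T1) gives
$$\mathbb E[e_0]\le e^{-nt_1+o(n)},\qquad\mathbb E[1-c_1]\le e^{-nE_{\rm r}(R_1,P)+o(n)}.\tag{14}$$
If $\sigma=-$, then (A2) implies $E_{\rm r}(R_1,P)\ge s+\eta$. If $\sigma=+$, a conditional type close to a maximizer for $I_1^+(P,s)$ has score $\eta+o(1)$ and probability at least $e^{-ns-o(n)}$. Hence
$$\mathbb E[1-c_1]\le e^{-n(s+\eta)+o(n)}\quad(\sigma=-),\qquad\mathbb E[c_1]\ge e^{-ns-o(n)}\quad(\sigma=+).\tag{15}$$

*Cover.* For $\mathbf z$ of type $Q$, let
$$\bar{\mathsf Q}(\mathbf z)=\max_{\tilde P}\,(\tilde PT_2)^n(\mathbf z)=e^{-n[H(Q)+\kappa(Q)]}.$$
If $(\mathbf x,\mathbf z)$ has type $\tilde P\times U$, then (T1) gives
$$T_2^n(\mathbf z|\mathbf x)=\bar{\mathsf Q}(\mathbf z)\,e^{n[I_2(\tilde P,U)-D_2(\tilde P,U)]}.\tag{16}$$

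Fix $\mathbf z$ of a relevant type. Count the codewords in the corresponding plain class that have joint type $P_n'\times U_n'$ with $\mathbf z$. The count has mean $\doteq e^{n[R_0-I(P'_n,U'_n)]}\ge e^{nt_1-o(n)}$, and its variance is at most its mean. By Chebyshev's inequality, it is at least half its mean, except with probability $e^{-nt_1+o(n)}$.

By (16) and (A3), each counted codeword has $T_2^n(\mathbf z|\mathbf x)\ge\bar{\mathsf Q}(\mathbf z)e^{nI(P_n',U_n')-o(n)}$. Its weight in $\mathsf Q_0$ is $\doteq e^{-nR_0}$. So there is a deterministic sequence $\zeta_n\to0$ such that, uniformly over relevant $\mathbf z$,
$$\mathbb P\big[\mathsf Q_0(\mathbf z)<e^{-n\zeta_n}\bar{\mathsf Q}(\mathbf z)\big]\le e^{-nt_1+o(n)}.\tag{17}$$
Call $\mathbf z$ *covered* if $\mathsf Q_0(\mathbf z)\ge e^{-n\zeta_n}\bar{\mathsf Q}(\mathbf z)$. Let $\mathsf Q$ equal $e^{-n\zeta_n}\bar{\mathsf Q}$ on covered words and $0$ elsewhere. Then $\mathsf Q\le\mathsf Q_0$.

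*Concealment.* The uniform law on the type class of $P_n$ is at most $\operatorname{poly}\cdot P_n^n$, so its output law is at most $\operatorname{poly}\cdot\bar{\mathsf Q}$. Since $m\le e^{-n\eta}$, Lemma 1 applies for large $n$, conditionally on the plain classes. Take $k=n^2$, so that $\gamma=e^{nr+o(n)}$. This gives
$$\mathbb E[d_1]\le\mathbb E\Big[\Big(1-\frac{\gamma\,\mathsf Q(\mathbf Z)}{T_2^n(\mathbf Z|\mathbf X)}\Big)^{\!+}\Big]+|\mathcal Z|^n2^{-n^2}.$$
Here $\mathbf X$ is uniform on the type class of $P_n$, $\mathbf Z$ is its output, and the pair is independent of $\mathsf Q$. If $\mathbf Z$ is covered and has conditional type $U$, the ratio is $e^{n[r-I_2(P_n,U)+D_2(P_n,U)]+o(n)}$, by (16).

If $\sigma=-$, take a conditional type close to a minimizer for $I_2^-(P,s)$, and let $D\le s$ be the divergence of that minimizer. By (17), this type alone gives
$$\mathbb E[1-d_1]\ge e^{-nD}\,e^{-n(s-D)}\,e^{-o(n)}=e^{-ns-o(n)}.$$

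If $\sigma=+$, then (A2) and compactness give $I_2-D_2\le r-\eta+o(1)$ for all conditional types with $D_2\le s+\eta$. For covered words of these types, the ratio exceeds $1$. By (T1) and (17),
$$\mathbb E[d_1]\le e^{-n(s+\eta)+o(n)}.$$

*Conclusion.* Together with (15), either case gives $\mathbb E[c_1-d_1]\ge e^{-ns-o(n)}$. Since $\mu+s=t+\eta<t_1$, (14) shows that some codebook satisfies
$$m(c_1-d_1)-e_0\ge e^{-n(t+\eta)-o(n)}.$$
For this codebook, $e_0<m\to0$, so Theorem 2 applies with $\lambda\to1-\epsilon$. It yields $\delta\le1-\epsilon-e^{-n\tau}$ for large $n$. Letting $\eta\to0$ proves the claim for $R^*_{\rm avg}$.

In the symmetric setting, multiplication by $(-1)^{Aw'}$ sends the codewords of $w$ to those of $w+w'$. It preserves the channels, the scores, and $\mathsf Q_0$. Hence $e_0$, $c_1$, and $d_1$ are the same for every message, and the maximum version of Theorem 2 applies. ∎

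## Appendix C: Proof of Lemma 6

*Coupling the types.* Fix $\mathbf x$ of type $P$. For $i=1,2$, list the conditional output types of $T_i^n$ in increasing order of $I_i(P,\cdot)$. Cut $(0,1)$ into consecutive intervals whose lengths are the probabilities of these types. Draw a single uniform variable $\xi\in(0,1)$, and let $U_i$ be the type whose interval contains $\xi$.

Write $\min\{\xi,1-\xi\}=e^{-ns}$. Put $\sigma=-$ if $\xi\le1/2$, and $\sigma=+$ otherwise. We claim that, uniformly in $\mathbf x$ and in $s\le t$,
$$I_i(P,U_i)=I_i^\sigma(P,s)+o(1).\tag{18}$$

Consider $\xi\le1/2$. The other case follows by reversing the order. Let $a=I_i(P,U_i)$, and let $B$ be the value of $I_i$ at an independently drawn output type. Then
$$\mathbb P[B<a]\le e^{-ns}\le\mathbb P[B\le a].$$
The right inequality and (T1) give $a\ge I_i^-(P,s+o(1))$.

For the upper bound, fix $\eta>0$. If $s>\eta$, a type close to a minimizer for $I_i^-(P,s-\eta)$ has probability greater than $e^{-ns}$. The left inequality then gives $a\le I_i^-(P,s-\eta)+o(1)$. If $s\le\eta$, then $\mathbb P[B\ge a]\ge1/2$ gives $a\le I_i^+(P,o(1))=I_i^-(P,0)+o(1)$. Since $\eta$ is arbitrary and $I_i^\pm$ are uniformly continuous, (18) follows.

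Call $\xi$ *good* if $s\le t$ and $D_i(P,U_i)\le t$ for $i=1,2$. By (T1), $\xi$ is good except with probability $\operatorname{poly}\cdot e^{-nt}$.

*Coupling the outputs.* To each pair $(U_1,U_2)$, assign a joint type $\rho$ with marginals $P\times U_1$ and $P\times U_2$. When both divergences are at most $t$, obtain it by rounding the law in (D), using (T3). Otherwise choose it arbitrarily.

Given $\xi$, draw $(\mathbf Y,\mathbf Z)$ uniformly among the pairs having joint type $\rho$ with $\mathbf x$. By permutation symmetry, each output is uniform on its conditional type class. (In the symmetric setting, permute the products $x_jY_j$ and $x_jZ_j$.) The marginal channels are therefore $T_1^n$ and $T_2^n$.

For good $\xi$, conditions (D) and (18), together with $\kappa\ge0$, give
$$I_\rho(X;Y|Z)-\kappa(PU_2)\le\max\{I_1(P,U_1)-I_2(P,U_2),\,G(0)\}+o(1)\le G(t)+o(1).\tag{19}$$
The triple $(\mathbf x,\mathbf y,\mathbf z)$ determines $\rho$. Hence (T2) gives
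$$P_{\mathbf Y|\mathbf{XZ}}(\mathbf y|\mathbf x,\mathbf z)\le\operatorname{poly}\cdot e^{-nH_\rho(Y|XZ)}=\operatorname{poly}\cdot e^{nI_\rho(X;Y|Z)}\rho^n_{Y|Z}(\mathbf y|\mathbf z).\tag{20}$$

*Applying Theorem 3.* Let $Q_{\mathbf z}$ be the type of $\mathbf z$. For $\eta>0$, put
$$K(\mathbf y|\mathbf z)=e^{n[G(t)+\eta+\kappa(Q_{\mathbf z})]}\sum_\rho\rho^n_{Y|Z}(\mathbf y|\mathbf z),$$
where the sum is over all joint types and undefined conditional laws are chosen arbitrarily. By (19) and (20), for large $n$ the first term of (4) is at most the probability that $\xi$ is not good.

By (1) and (T1), $\mathbb E[e^{n\kappa(Q_{\mathbf Z})}\mid\mathbf X=\mathbf x]\le\operatorname{poly}$ for every $\mathbf x$. So the second term of (4) is at most $\operatorname{poly}\cdot e^{n(G(t)+\eta)}/M$. As $\eta$ is arbitrary, (6) follows. ∎

## Appendix D: Proofs of Theorem 7 and Corollary 8

We verify the hypotheses of Lemmas 5 and 6 for small $t$. By continuity and uniqueness, the input laws attaining $G(t)$ tend to $P^*$ as $t\to0$. The regularity conditions imply $C_{\rm S}>0$ and $I(P^*,T_2)>0$.

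### A. Achievability

Condition (A1) holds because $I_2^\sigma(P,s)\to I(P^*,T_2)>0$.

For (A2), perturb $T_i$ to $T_i(y|x)(1+\theta\,\imath_i(x,y))$, where $\imath_i$ is the information density under $P^*\times T_i$, centered given $x$. The mutual information changes by $\theta V_i+O(\theta^2)$, while the divergence is $O(\theta^2)$. So there are fixed channels $U_1^\circ,U_2^\circ$ with
$$(I+D_1)(P^*,U_1^\circ)<I(P^*,T_1),\qquad(I_2-D_2)(P^*,U_2^\circ)>I(P^*,T_2).$$

Take $P$ near $P^*$ and $s'$ small. The value of $I+D_1$ at $U_1^\circ$ is then smaller than its value anywhere in the set $\{D_1\le s'\}$. In particular, $U_1^\circ$ lies outside this set. From any $U$ in the set, move along the segment toward $U_1^\circ$ until $D_1=s'$. The convex function $I+D_1$ is no larger there than at $U$, which proves the first case of (A2). The second case follows in the same way from the concavity in $U$ of
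$$(I_2-D_2)(P,U)=\min_{P'}\sum_{x,z}P(x)U(z|x)\log\frac{T_2(z|x)}{P'T_2(z)}.\tag{21}$$

For (A3), fix $R_0$ with
$$\max\{C_{\rm S},I(P^*,T_2)\}<R_0<I(P^*,T_1).$$
Let $P_0$ attain $\kappa(Q)$. As $Q\to P^*T_2$, we have $P_0T_2\to P^*T_2$. Only $P_0T_2$ matters, so we may replace $P_0-P^*$ by the vector of least norm with the same image under $T_2$. Since $P^*$ has full support, the result is a distribution for $Q$ near $P^*T_2$, and now $P_0\to P^*$.

Define
$$P'(x)U'(z|x)=Q(z)\,\frac{P_0(x)T_2(z|x)}{P_0T_2(z)}.\tag{22}$$
Then $P'U'=Q$ and $D_2(P',U')\le D(P'\times U'\|P_0\times T_2)=\kappa(Q)$. Moreover, $P'\times U'\to P^*\times T_2$. Since $I(P^*,T_2)<R_0$ and $E_{\rm r}(R_0,P^*)>0$, (A3) holds for a fixed small $t_1$ and all sufficiently small $t$.

Lemma 5 with $t\uparrow\tau$ now gives the lower bound in (7).

### B. Converse

Let $\mathcal N$ be a compact neighborhood of $P^*$ consisting of laws with full support. For $P\in\mathcal N$, the constraints $D_i\le t$ force $U_i\to T_i$ uniformly as $t\to0$. Then $U_1$ has a uniformly bounded right inverse $U_1^\dagger$. The matrix
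$$T'=T+U_1^\dagger(U_2-U_1T)$$
has row sums $1$, has positive entries for small $t$, and satisfies $U_1T'=U_2$. The resulting Markov chain $X\to Y\to Z$ has $I(X;Y|Z)=I(P,U_1)-I(P,U_2)$.

For $P\notin\mathcal N$, the degraded coupling of $T_1$ and $T_2$ has $I(X;Y|Z)\le C_{\rm S}-\beta$ for a fixed $\beta>0$. Compose it with maximal couplings of $T_i(\cdot|x)$ and $U_i(\cdot|x)$. By Pinsker's inequality, this gives a law with marginals $P\times U_i$ within total variation $\sqrt{2t}$ of the original. By uniform continuity, its conditional mutual information is at most $C_{\rm S}$ for small $t$. Thus (D) holds.

If $R>\tau+G(\tau)$, choose $t>\tau$ with $R>t+G(t)$. Lemma 6 gives $\Delta<e^{-n\tau}$ for all large $n$ and all codes with $M\ge e^{nR}$. This completes the proof of (7).

Lemma 6 with $t=\tau$ gives $\Delta^*(n,\tau+G(\tau))\le e^{-n\tau+o(n)}$. For $\tau'\in(\tau,\tau_0)$, (7) gives $\Delta^*(n,\tau+G(\tau))\ge e^{-n\tau'}$ for large $n$. This proves (8).

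Uniformly for $P$ near $P^*$,
$$D_i(P,U)=\frac12\sum_{x,y}P(x)\frac{(U(y|x)-T_i(y|x))^2}{T_i(y|x)}+O(\|U-T_i\|^3),$$
where the sum is over the support of $T_i$. Expanding $I(P,U)$ to first order and using the Cauchy–Schwarz inequality and (1), we get
$$I_i^\pm(P,s)=I(P,T_i)\pm\sqrt{2sV_i(P)}+O(s).$$
Here $V_i(P)$ is the conditional information variance at $P$. The maximizers in (2) tend to $P^*$, so (9) follows. ∎

### C. Proof of Corollary 8

Set $\kappa=0$ throughout.

For the converse, define $\mathcal H$ in Theorem 3 using the optimal reference law $\mathsf Q$ in place of $P_{\mathbf Z}$. The last expectation in (4) is then taken under $\mathsf Q$. In Appendix C, we now have $\sum_{\mathbf y}K(\mathbf y|\mathbf z)\le\operatorname{poly}\cdot e^{n(G(t)+\eta)}$ for every $\mathbf z$, so Lemma 6 still holds.

For achievability, Theorem 2 holds with an arbitrary distribution $\mathsf Q_0$. To see this, use the reference law $\lambda(1+m)\mathsf Q_0+(1-\lambda-\lambda m)T_2^n(\cdot|\mathbf x_0)$, where $\mathbf x_0$ is the fixed word. In Appendix B, put $\bar{\mathsf Q}(\mathbf z)=e^{-nH(Q_{\mathbf z})}$, which dominates every i.i.d. law, and let $\mathsf Q_0$ be its normalization. Then $\mathsf Q_0\doteq\bar{\mathsf Q}$, so every word is covered. In place of (A3), a single plain class of rate $R_0$ and type near $P^*$ suffices.

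Finally, $(I-D_2)(P,U)=H(PU)+\sum_{x,z}P(x)U(z|x)\log T_2(z|x)$ is concave in $U$. The verification of (A1), (A2), and (D) is therefore unchanged. ∎

## Appendix E: Proof of Theorem 9

It suffices to prove the lower bounds in (12) and (13) for $R^*_{\max}$, and the upper bounds for $R^*_{\rm avg}$. Equation (11) then follows by monotonicity in $\delta$.

### A. Achievability

Let $0<t<\bar\tau$. We apply Lemma 5 with $t_1=t^*$ and $R_0=C_{\rm B}$.

Condition (A1) holds because
$$I_2^\sigma(s)=I_1^\sigma(s)-G(t)\ge R_{\rm sp}(t^*)-G(t^*)=t^*>t.$$

If $D_1(U)\le s'\le t^*$, then (S2) gives
$$I(U)+D_1(U)\ge R_{\rm sp}(D_1(U))+D_1(U)\ge R_{\rm sp}(s')+s'.$$
This proves the first case of (A2). It also shows that
$$E_{\rm r}(R_{\rm sp}(s'))\ge s'\qquad(0\le s'\le t^*).\tag{23}$$

Suppose that $\sigma=+$. The function (21) is now linear in $U$. It is maximized by the channel $U^\circ$ with $U^\circ(z_0|1)=1$, where $z_0$ maximizes $T_2(z|1)/(T_2(z|1)+T_2(z|-1))$. Since $C_2>0$, we have $z_0\ne0$, and so $I_2(U^\circ)\ge\log2$. On the other hand,
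$$I_2^+(s)=I_1^+(s)-G(t)<\log2.$$
Hence $D_2(U^\circ)>s'$ for $s'$ near $s$. Moving from $U$ toward $U^\circ$ until $D_2=s'$ does not decrease $I_2-D_2$. This proves the second case of (A2).

For (A3), use (22) with $P_0$ uniform. The resulting pair is admissible and has $D_2(U')=\kappa(Q)$. By (S3),
$$I(U')=\sum_zQ(z)\chi(z)\le G(t^*)=R_0-t_1.$$
By (23), $E_{\rm r}(R_0)\ge t_1$. Letting $t\uparrow\bar\tau$ gives the lower bound in (12). By monotonicity, it also gives the lower bound in (13) for $\tau\ge t^*$.

For $\tau<t^*$, take $s\in(\tau,t^*)$. By (23), the decoding analysis of Appendix B with a single class gives a code of rate $R_{\rm sp}(s)+o(1)$ and maximal error $e_0\le e^{-ns+o(n)}$. Use this code with probability $\lambda=(1-\epsilon)/(1-e_0)$, and send a fixed word otherwise. Every message has error probability at most $\epsilon$ and leakage at most $\lambda\le1-\epsilon+e_0$. Letting $s\downarrow\tau$ gives the lower bound in (13).

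### B. Converse

Condition (S1) implies (D) for all $t\le t^*$. Indeed, the degrading channel can be symmetrized, and the resulting Markov coupling has $I(X;Y|Z)$ equal to either $I(U_1)-I(U_2)$ or $0$. For $\tau<t^*$, the upper bound in (12) follows from Lemma 6 as in Appendix D.

It remains to prove the upper bound in (13), since this also gives the upper bound in (12) for $\tau\ge t^*$. Suppose that, for infinitely many $n$, there is an $(n,M,\epsilon,1-\epsilon+e^{-n\tau})_{\rm avg}$ code with $M\ge e^{nR}$, where $R>R_{\rm sp}(\bar\tau)\ge C_{\rm B}$. Then $\Delta\ge-e^{-n\tau}$, and Lemma 6 with $t=t^*$ gives
$$v\le e^{-n\bar\tau+o(n)}.\tag{24}$$

By continuity, there is an admissible $U$ with $D_1(U)<\bar\tau$ and $I(U)<R$. Take conditional types $U_n\to U$ with no larger support. The probability $\pi_n$ of the type $U_n$ does not depend on the input word, and $\pi_n=e^{-nD_1(U)+o(n)}$.

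Let $\tilde c(w,\mathbf x)$ be the probability of $\mathcal D_w$ given the input $\mathbf x$ and the conditional type $U_n$. Under this conditioning, $\mathbf Y$ is uniform on $\doteq e^{nH(Y|X)}$ words. These words lie in one fixed output type class of size $\doteq e^{nH(Y)}$, where the entropies are computed for $U_n$. As the decoding sets are disjoint,
$$\mathbb E[\tilde c]\le\operatorname{poly}\cdot e^{nI(U_n)}/M\to0.$$
Since $1-c\ge\pi_n(1-\tilde c)$, we obtain
$$v\ge\pi_n\,\mathbb E[c(1-\tilde c)]\ge\pi_n\,(1-\epsilon-o(1)).$$
This contradicts (24), because $D_1(U)<\bar\tau$. ∎
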